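\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\rhoup}{\overline{\rho}_f}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The exact region determined by Spearman's rho and Gini's gamma
with common log-concave scores}}
\author{Claude}
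\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ansari, Rockel and Steinma\ss l recently found the exact region of Spearman's
rho and Gini's gamma, two coefficients computed from uniform scores of the
ranks. We find the exact region when both coefficients are computed from the
same symmetric score distribution, assuming only that the absolute score has a
log-concave density on an interval starting at zero. This includes uniform,
normal, logistic and Laplace scores. The boundary is explicit up to
one-dimensional integrals and one scalar equation. It is continuously
differentiable away from the two Fr\'echet--Hoeffding points, and each of its
points is attained by exactly one copula. The extremizers arise by wrapping the
tail of the score distribution around a circle, pairing points that are half
of the mass apart, and lifting this pairing back to the line. A count of
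chords of the circle gives the dual potential, and log-concavity guarantees
that the lift exists.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many rank correlations attach scores to the two ranks and then average a
function of these scores. Spearman's rho and Gini's gamma average different
functions of the same uniform scores. The set of pairs of values that they can
take together was found by Ansari, Rockel and Steinma\ss l
\cite[Theorem~1.1]{ARS}. In this paper we extend their theorem from uniform
scores to all symmetric log-concave scores.

Throughout, $0<\omega\le\infty$ and
\begin{equation}\label{eq:LC}
 f\text{ is a positive, log-concave probability density on }(0,\omega),
 \text{ extended by }0.\tag{LC}
\end{equation}
Such a density is bounded and unimodal, and its moments
$\mu_i=\int x^if(x)\de x$ are finite. Let $F$ be its distribution function.
The \emph{score function}
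\[
 J(u)=\sgn(2u-1)\,F^{-1}(|2u-1|)
\]
is an increasing homeomorphism of $(0,1)$ onto $(-\omega,\omega)$. It is the
quantile function of the density $f(|x|)/2$. Every even log-concave
probability density has this form, and so do some bimodal ones.

Write $\CC$ for the set of bivariate copulas and $M$, $W$ for the upper and
lower Fr\'echet--Hoeffding bounds. For $(U,V)\sim C\in\CC$, put $X=J(U)$,
$Y=J(V)$ and
\begin{equation}\label{eq:defs}
 \rho_f(C)=\frac{\E[XY]}{\mu_2},\qquad
 \gamma_f(C)=\frac{\E\bigl[|X+Y|-|X-Y|\bigr]}{2\mu_1}.
\end{equation}
If $f=1$ on $(0,1)$, these are Spearman's rho and Gini's gamma. In general,
$\rho_f$ is a transformed rank correlation in the sense of Hofert and Koike
\cite{HK}, and normal scores give van der Waerden's coefficient. The
coefficient $\gamma_f$ is a generalized Gini's gamma in the sense of Koike and
Hofert \cite{KH}. We determine
\[
 \Omega_f=\{(\rho_f(C),\gamma_f(C)):C\in\CC\}
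 \quad\text{and}\quad
 \rhoup(g)=\max\{\rho_f(C):C\in\CC,\ \gamma_f(C)=g\}.
\]
The two coefficients always share their scores here. We do not treat mixed
pairs, such as van der Waerden's coefficient with the classical gamma.

The exact region of Kendall's tau and Spearman's rho was found in \cite{SPT},
and regions of three classical coefficients appear in \cite{KLMS,FKMORS}. The
results closest to ours are listed in Table~\ref{tab:literature}. The proof in
\cite{ARS} rests on the solution of the rho--footrule problem by Ansari and
Rockel \cite{AR}, whose optimizer and periodic dual potential are built piece
by piece for the uniform distribution. Our main task is to replace this input
by a construction that works for every log-concave marginal.

\begin{table}[ht]
\centering\small
\caption{The closest earlier results and their extensions.}
\label{tab:literature}
\begin{tabular}{@{}llll@{}}
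\toprule
Problem & Marginal & Reference & Method\\
\midrule
rho--footrule, upper bound & uniform & \cite{AR} & piecewise coupling and potential\\
rho--gamma region & uniform & \cite{ARS} & signs, magnitudes and gluing\\
rho--footrule, upper bound & log-concave & Theorem~\ref{thm:aux} & wrapping, chords and lifting\\
rho--gamma region & \eqref{eq:LC} & Theorem~\ref{thm:main} & Theorem~\ref{thm:aux} and gluing\\
\bottomrule
\end{tabular}
\end{table}

Our boundary parameter is $t\in[0,\omega]$. The functions $G$ and $P$ are
given in \eqref{eq:split}--\eqref{eq:GP}, and the copulas $C_t$, which run
from $C_0=M$ to $C_\omega=W$, in Definition~\ref{def:extremizers}.

\begin{theorem}[The exact region for log-concave scores]\label{thm:main}
Assume \eqref{eq:LC}. Then $G$ is a decreasing homeomorphism of $[0,\omega]$
onto $[-1,1]$. For every $t\in[0,\omega]$,
\begin{equation}\label{eq:maximum}
 \rhoup(G(t))=P(t),
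\end{equation}
and $C_t$ is the only copula with $\gamma_f=G(t)$ and $\rho_f=P(t)$. The set
\begin{equation}\label{eq:region}
 \Omega_f=\{(r,g):-1\le g\le1,\ -\rhoup(-g)\le r\le\rhoup(g)\}
\end{equation}
is compact, convex and centrally symmetric. The function $\rhoup$ is
continuous, strictly increasing and strictly concave. On $(-1,1)$ it is
continuously differentiable, with $\rhoup'(G(t))=t\mu_1/\mu_2$.
\end{theorem}

For uniform scores this recovers the region of \cite{ARS}, by a proof that
does not use the results of \cite{AR}. Uniqueness, strict concavity and
differentiability are not part of the theorem in \cite{ARS}. The extremizers
depend strongly on the scores. For Laplace scores and $0<t<\infty$ they are
shuffles of $M$ with infinitely many pieces, whereas for normal and logistic
scores they are not supported on the graph of any function
(Examples~\ref{ex:laplace} and~\ref{ex:normal}).

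We take from \cite{ARS} the separation of signs and magnitudes, the central
$W$-block, and the gluing of two potentials. What remains is to maximize
$\E[|X-Y|(t-|X-Y|)]$ over the couplings of a tail of $f$ with itself. We wrap
this tail around a circle of length $t$ and pair each point with the point
half of the mass away. Quantile shifts are known to solve transport problems
on the circle \cite{DSS} and repulsive transport problems on the line
\cite{CDD}. Here a Crofton-type count of chords gives the dual potential. The
decisive step is that the pairing on the circle lifts to a coupling on the
line that moves no point by more than $t$. The weights of the lift are forced
to be certain alternating sums. They are nonnegative by the classical monotone
likelihood ratio property of log-concave densities \cite{Karlin}. Without
log-concavity they can be negative (Remark~\ref{rem:pareto}).

Section~\ref{sec:boundary} states the boundary formulas, three examples and
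two consequences. Section~\ref{sec:construction} solves the auxiliary problem
and constructs the copulas. Section~\ref{sec:proof} proves that they are the
only extremizers and completes the proofs.

\section{The boundary curve and its consequences}\label{sec:boundary}

We first attach a few functions to a log-concave density and a period $t$. We
then apply them to a tail of $f$.

\subsection{The wrapped density and its half shift}\label{sec:wrap}

Fix $t>0$. Let $f_0$ be an integrable function that is positive and
log-concave on a nonempty open interval $I\subseteq\R$ and zero elsewhere, and
put $m=\int f_0(x)\de x$. Its \emph{wrapped density} is the bounded,
$t$-periodic function
\[
 p(x)=\sum_{k\in\Z}f_0(x+kt).
\]
Let $\Phi$ be an indefinite integral of $p$ and $Q(s)=\inf\{x:\Phi(x)>s\}$.
Then $Q$ is strictly increasing and right-continuous, and
\[
 \Phi(x+t)=\Phi(x)+m,\qquad Q(s+m)=Q(s)+t,\qquad \Phi(Q(s))=s.
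\]
Since $\{p>0\}=I+t\Z$, the function $\Phi$ has at most one interval of
constancy per period. Moreover, $Q(\Phi(x))=x$ whenever $p(x)>0$, and
$p(Q(s))>0$ for all but countably many $s$. We ignore countable sets of values
of $s$ below.

The \emph{half shift} $T$ and its step length $\ell\in(0,t)$ are
\[
 T(x)=Q\bigl(\Phi(x)+\tfrac m2\bigr),\qquad
 \ell(s)=Q\bigl(s+\tfrac m2\bigr)-Q(s).
\]
Finally, set
\begin{equation}\label{eq:qw}
 q(s)=\frac{f_0(Q(s))}{p(Q(s))},\qquad
 w(s)=\sum_{j\ge0}(-1)^j\,q\bigl(s-\tfrac{jm}2\bigr).
\end{equation}
The series converges absolutely, because $\sum_{k\in\Z}q(s+km)=1$. The map
$\Phi$ sends $p(x)\de x$ to Lebesgue measure. Hence it sends $f_0(x)\de x$ to
$q(s)\de s$, and $Q$ sends $q(s)\de s$ back to $f_0(x)\de x$.

\subsection{From the half shift to the boundary}\label{sec:param}

For $t,a\in(0,\omega)$, use the above notation with
\begin{equation}\label{eq:tail}
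 f_0=f\,\mathbf 1_{(a,\omega)},\qquad m=1-F(a),\qquad \Phi(a)=0,
 \qquad b=T(a)=Q(m/2).
\end{equation}
Then $Q(0)=a$ and $q=w=0$ on $(-\infty,0)$, so the sum in \eqref{eq:qw} is
finite. The \emph{splitting point} $a_t$ is the solution $a\in(t/2,t)$ of
\begin{equation}\label{eq:split}
 2a(t-a)=\int_a^b\bigl(a+t-T(u)\bigr)\de u.
\end{equation}
Note that $b$ and $T$ depend on $t$ and $a$. The solution exists by
Lemma~\ref{lem:split} and is unique by Theorem~\ref{thm:support}. Define
\begin{equation}\label{eq:GP}
\begin{aligned}
 G(t,a)&=1-\frac1{\mu_1}\Bigl(2\int_0^axf(x)\de x
          +\int_0^\infty w(s)\ell(s)\de s\Bigr),\\
 P(t,a)&=1-\frac1{\mu_2}\Bigl(2\int_0^ax^2f(x)\de x
          +\int_0^\infty w(s)\ell(s)^2\de s\Bigr),
\end{aligned}
\end{equation}
and put $G(t)=G(t,a_t)$ and $P(t)=P(t,a_t)$. At the endpoints, let
$G(0)=P(0)=1$ and $G(\omega)=P(\omega)=-1$.

\begin{example}[Uniform scores]\label{ex:uniform}
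Let $f=1$ on $(0,1)$ and $z=1-a$. If $z\le t$, then $w$ is the indicator of
$(0,z/2)$, and $\ell=z/2$ on that interval. Equations \eqref{eq:split} and
\eqref{eq:GP} become
\[
 2a(t-a)=\tfrac12zt-\tfrac38z^2,\qquad
 G=1-2a^2-\tfrac12z^2,\qquad P=1-2a^3-\tfrac38z^3.
\]
This is the elementary arc of \cite{ARS}, whose parameter is $\theta=z/t$. If
$z>t$, then $p\in\{\lfloor\theta\rfloor,\lfloor\theta\rfloor+1\}$ almost
everywhere and $Q$ is piecewise linear. This accounts for the countably many
algebraic pieces found there.
\end{example}

\begin{example}[Laplace scores]\label{ex:laplace}
Let $f(x)=e^{-x}$ on $(0,\infty)$, so that $\mu_1=1$, $\mu_2=2$ and
$m=e^{-a}$. Put $c=(1-e^{-t})/2$. Then $\Phi(a+x)=m(1-e^{-x})/(2c)$ for
$0\le x\le t$, and $q=2ce^{-jt}$ on $(jm,(j+1)m)$ for $j\ge0$. Thus $w=q$ on
the first half of each of these intervals and $w=0$ on the second half. The
substitution $y=1-2cs/m$ gives $\int w\ell^i\de s=e^{-a}K_i$, where
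\[
 K_i=\frac1{2c}\int_{1-c}^1\Bigl(\log\frac y{y-c}\Bigr)^i\de y
\]
depends only on $t$. Therefore
\begin{equation}\label{eq:laplace}
 G(t,a)=-1+e^{-a}(2a+2-K_1),\qquad
 P(t,a)=-1+e^{-a}\bigl(a^2+2a+2-\tfrac12K_2\bigr).
\end{equation}
By Proposition~\ref{prop:moments} and Theorem~\ref{thm:support}, the point
$a_t$ maximizes $a\mapsto2P(t,a)-tG(t,a)$. Differentiation gives
$2a_t(t-a_t)=tK_1-K_2$, that is,
\[
 a_t=\tfrac12\Bigl(t+\sqrt{t^2-2tK_1+2K_2}\Bigr).
\]
On each score interval $(a_t+jt,a_t+(j+1)t)$ and on its mirror image, the
extremizer exchanges the two halves of equal probability.
\end{example}

\begin{example}[Normal and logistic scores]\label{ex:normal}
Let $\omega=\infty$ and let $\log f$ be strictly concave. For $s>0$, the term
with $k=0$ and $j=1$ in \eqref{eq:mlr} below is positive, so $w(s)>0$. Hence,
under $C_t$ with $0<t<\infty$ and for almost every $x>b$, the conditional law
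of $Y$ given $X=x$ charges both $T(x)$ and $T(x)-t$. By uniqueness, no shuffle
of $M$ attains a boundary point of $\Omega_f$ other than $\pm(1,1)$.
\end{example}

\subsection{Two consequences}

The next statements extend the largest discrepancy and the expansion at
$(1,1)$ obtained for uniform scores in \cite[Section~2]{ARS}. We prove them in
Section~\ref{sec:consequences}.

\begin{corollary}[Maximal difference]\label{cor:difference}
Assume \eqref{eq:LC} and let $t_*=\mu_2/\mu_1$. Then
\[
 \max_{C\in\CC}|\rho_f(C)-\gamma_f(C)|=P(t_*)-G(t_*),
\]
and $C_{t_*}$ is the only maximizer of $\rho_f-\gamma_f$. For Laplace scores,
$t_*=2$ and the maximum equals $2a_2e^{-a_2}$.
\end{corollary}

Numerically, $2a_2e^{-a_2}\approx0.57$, compared with $0.344\ldots$ for
uniform scores.

\begin{corollary}[Behaviour near comonotonicity]\label{cor:expansion}
Under \eqref{eq:LC},
\[
 \rhoup(g)=1-\frac{2\mu_1^2}{\mu_2}(1-g)^2+O\bigl((1-g)^3\bigr),
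 \qquad g\uparrow1.
\]
\end{corollary}

\section{Signed magnitudes and the lifted half shift}\label{sec:construction}

We rewrite the supporting functionals of $\Omega_f$, solve the transport
problem that governs the tails, and assemble the copulas.

\subsection{Signs and magnitudes of the scores}

As in \cite{ARS}, write $A=|X|$, $B=|Y|$ and $S=\sgn(XY)$. Both $A$ and $B$
have density $f$, and $S\in\{-1,1\}$ almost surely. From
$|X+Y|-|X-Y|=2S\min(A,B)$ we get
\begin{equation}\label{eq:signed}
 \mu_2\rho_f(C)=\E[SAB],\qquad \mu_1\gamma_f(C)=\E[S\min(A,B)].
\end{equation}
Now $AB\le(A^2+B^2)/2$ and $\min(A,B)\le(A+B)/2$, with equality only if $A=B$.
So each coefficient lies in $[-1,1]$, equals $1$ exactly at $M$, and equals
$-1$ exactly at $W$. For $t\in\R$, we shall maximize
\begin{equation}\label{eq:L}
 L_t(C)=\mu_2\rho_f(C)-t\mu_1\gamma_f(C)
       =\E\bigl[S\min(A,B)\{\max(A,B)-t\}\bigr].
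\end{equation}

\subsection{The auxiliary distance problem}

In this subsection, $t$ and $f_0$ are as in Section~\ref{sec:wrap}. A
\emph{coupling of $f_0$} is a nonnegative Borel measure on $\R^2$ whose two
marginals are $f_0(x)\de x$. Let
\[
 \Gamma=\{(x,y)\in\R^2:|\Phi(x)-\Phi(y)|=m/2\}.
\]
Call a pair $u<v$ \emph{heavy} if $\Phi(v)-\Phi(u)>m/2$, and \emph{tied} if
$\Phi(v)-\Phi(u)=m/2$. With $\lambda_2$ the planar Lebesgue measure, define
\begin{equation}\label{eq:H}
 H(x)=\lambda_2\{(u,v):x<u<v<x+t,\ (u,v)\text{ is heavy}\}\in[0,t^2/2].
\end{equation}
On the circle $\R/t\Z$, this measures the chords whose lighter arc contains
$x$.

\begin{lemma}[Chord inequality]\label{lem:chords}
The tied pairs form a $\lambda_2$-null set. For all $x,y\in\R$,
\begin{equation}\label{eq:chords}
 H(x)+H(y)\ge|x-y|\,(t-|x-y|),
\end{equation}
with equality if and only if $(x,y)\in\Gamma$.
\end{lemma}

\begin{proof}
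The values that $\Phi$ takes more than once lie in a single class $s_0+m\Z$.
So $u$ is tied with only one $v$, unless $\Phi(u)\in s_0+m/2+m\Z$. Each of the
latter values is taken once, so there are only countably many such $u$.
Fubini's theorem gives the first claim.

Let $x\le y$. If $y>x+t$, the right side of \eqref{eq:chords} is negative and
$(x,y)\notin\Gamma$, as required. Otherwise put $I_1=(x,y)$ and $I_2=(y,x+t)$.
Let $R_i$ be the measure of the heavy pairs with both entries in $I_i$. Then
\[
 H(x)=R_1+R_2+\lambda_2\{(u,v)\in I_1\times I_2:\Phi(v)-\Phi(u)>m/2\}.
\]
Up to one point, $(y,y+t)$ is the union of $I_2$ and $I_1+t$. For
$(u,v)\in I_1\times I_2$, the pair $(v,u+t)$ is heavy exactly when
$\Phi(v)-\Phi(u)<m/2$. Hence
\[
 H(y)=R_1+R_2+\lambda_2\{(u,v)\in I_1\times I_2:\Phi(v)-\Phi(u)<m/2\}.
\]
As ties are null, we obtain
\[
 H(x)+H(y)=(y-x)\{t-(y-x)\}+2R_1+2R_2.
\]
By continuity and monotonicity of $\Phi$, we have $R_i=0$ if and only if the
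increment of $\Phi$ over $I_i$ is at most $m/2$. The two increments add up to
$m$. Thus $R_1=R_2=0$ if and only if $(x,y)\in\Gamma$.
\end{proof}

Let $\pi_0$ be the sum of the images of $w(s)\de s$ under the two maps
\begin{equation}\label{eq:pi0}
 s\mapsto\bigl(Q(s),Q(s+\tfrac m2)\bigr),\qquad
 s\mapsto\bigl(Q(s+\tfrac m2),Q(s)\bigr).
\end{equation}

\begin{lemma}[Lifting the half shift]\label{lem:lift}
We have $w\ge0$. The measure $\pi_0$ is a coupling of $f_0$, and it is the
only coupling of $f_0$ concentrated on $\Gamma$.
\end{lemma}

\begin{proof}
\emph{Nonnegativity.} Put $x=Q(s)$ and $x'=Q(s-m/2)<x$. Separating the even
and odd terms in \eqref{eq:qw} gives
\[
 w(s)=\frac1{p(x)}\sum_{k\ge0}f_0(x-kt)-\frac1{p(x')}\sum_{k\ge0}f_0(x'-kt).
\]
Multiply by $p(x)p(x')$ and expand the wrapped densities. The product of the
two displayed sums cancels, which leaves
\begin{equation}\label{eq:mlr}
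 p(x)p(x')w(s)=\sum_{k\ge0}\sum_{j\ge1}
 \bigl\{f_0(x-kt)f_0(x'+jt)-f_0(x'-kt)f_0(x+jt)\bigr\}.
\end{equation}
The points $x-kt$ and $x'+jt$ lie strictly between $x'-kt$ and $x+jt$, and
both pairs have the same sum. If one of the outer points is not in $I$, the
subtracted product is zero. Otherwise all four points are in $I$, and the
brace is nonnegative by concavity of $\log f_0$. Thus $w\ge0$.

\emph{Marginals.} By \eqref{eq:qw}, $w(s)+w(s-m/2)=q(s)$. So each marginal of
$\pi_0$ is the image of $q(s)\de s$ under $Q$, which is $f_0(x)\de x$. Since
$\Phi(Q(s))=s$, the measure $\pi_0$ is concentrated on $\Gamma$.

\emph{Uniqueness.} Let $\pi$ be a coupling of $f_0$ concentrated on $\Gamma$.
Restrict it to $\{x<y\}$ and to $\{x>y\}$, and take the images of these two
parts under $(x,y)\mapsto\Phi(\min(x,y))$. Both images are dominated by
$q(s)\de s$, so they have densities $w_+$ and $w_-$ between $0$ and $q$. The
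marginal conditions read
\[
 w_+(s)+w_-(s-\tfrac m2)=q(s)=w_-(s)+w_+(s-\tfrac m2)
 \qquad\text{for almost every }s.
\]
After $n$ substitutions, we find
\[
 \Bigl|w_\pm(s)-\sum_{j=0}^{n-1}(-1)^jq\bigl(s-\tfrac{jm}2\bigr)\Bigr|
 \le q\bigl(s-\tfrac{nm}2\bigr)\longrightarrow0.
\]
Hence $w_+=w_-=w$ almost everywhere. Since $x=Q(\Phi(x))$ and $y=Q(\Phi(y))$
for $\pi$-almost every $(x,y)$, it follows that $\pi=\pi_0$.
\end{proof}

\begin{theorem}[The distance problem for log-concave marginals]\label{thm:aux}
Let $t>0$, and let $f_0$ be log-concave as in Section~\ref{sec:wrap}. Every
coupling $\pi$ of $f_0$ satisfies
\[
 \int\bigl\{t|x-y|-(x-y)^2\bigr\}\de\pi(x,y)\le2\int H(x)f_0(x)\de x,
\]
with equality if and only if $\pi=\pi_0$.
\end{theorem}

\begin{proof}
Integrate \eqref{eq:chords}. Equality holds exactly when $\pi$ is concentrated
on $\Gamma$, so Lemma~\ref{lem:lift} applies.
\end{proof}

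In particular, $\pi_0$ has a smaller mean squared distance than any other
coupling with the same mean distance. For uniform $f_0$, this is the problem
solved in \cite{AR}.

\begin{remark}[The role of log-concavity]\label{rem:pareto}
Take $f(x)=3(1+x)^{-4}$ on $(0,\infty)$ in \eqref{eq:tail}. For $0<s<m$ and
$x=Q(s)$,
\[
 \frac1{q(s)}=\sum_{k\ge0}\Bigl(\frac{1+x}{1+x+kt}\Bigr)^4
\]
is strictly increasing in $s$. Thus $w(s)=q(s)-q(s-m/2)<0$ on $(m/2,m)$, for
all $a$ and $t$. So the construction fails for this density, although it is
decreasing and has a finite second moment.
\end{remark}

\subsection{The extremal copulas}

We put the lifted half shift in both tails and make the scores opposite in the
centre.

\begin{definition}[The family $C_t$]\label{def:extremizers}
For $t,a\in(0,\omega)$, let $\pi_0$ be the coupling associated with
\eqref{eq:tail}. Let the law of $(X,Y)$ be the sum of three measures:
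\begin{enumerate}[(i)]
\item the image of $\frac12f(|x|)\mathbf 1_{\{|x|\le a\}}\de x$ under
      $x\mapsto(x,-x)$;
\item the measure $\frac12\pi_0$;
\item the image of $\frac12\pi_0$ under $(x,y)\mapsto(-x,-y)$.
\end{enumerate}
Let $C_{t,a}$ be the distribution function of $(J^{-1}(X),J^{-1}(Y))$. Put
$C_t=C_{t,a_t}$, $C_0=M$ and $C_\omega=W$.
\end{definition}

By Lemma~\ref{lem:lift}, both $X$ and $Y$ have density $f(|x|)/2$, so
$C_{t,a}$ is a copula.

\begin{proposition}[Coefficients of $C_{t,a}$]\label{prop:moments}
For $t,a\in(0,\omega)$, we have $\gamma_f(C_{t,a})=G(t,a)$ and
$\rho_f(C_{t,a})=P(t,a)$.
\end{proposition}

\begin{proof}
By \eqref{eq:pi0}, $\int|x-y|^i\de\pi_0=2\int w\ell^i\de s$ for $i=1,2$. Use
$2\min(x,y)=x+y-|x-y|$ and $2xy=x^2+y^2-(x-y)^2$ in \eqref{eq:signed}. This
gives
\begin{align*}
 \mu_1\gamma_f(C_{t,a})&=-\int_0^axf(x)\de x+\int_a^\omega xf(x)\de x
                         -\int_0^\infty w\ell\de s,\\
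 \mu_2\rho_f(C_{t,a})&=-\int_0^ax^2f(x)\de x+\int_a^\omega x^2f(x)\de x
                         -\int_0^\infty w\ell^2\de s,
\end{align*}
which is \eqref{eq:GP}.
\end{proof}

\section{The glued potential and proof of exactness}\label{sec:proof}

We join the chord potential $H$ to a quadratic at the splitting point. Keeping
track of all cases of equality will give uniqueness as well as optimality.

\subsection{The splitting point and the dual inequality}

Fix $0<t<\omega$, and let $H$ be the function \eqref{eq:H} associated with
\eqref{eq:tail}.

\begin{lemma}[The splitting point]\label{lem:split}
The right side of \eqref{eq:split} equals $H(a)$. The equation has a solution
$a\in(t/2,t)$, and $b>t$ for every such solution.
\end{lemma}

\begin{proof}
The function $\Phi$ increases strictly from $0$ to $m$ on
$[a,\min(\omega,a+t)]$, and $\Phi(b)=m/2$. Let $a<u<v<a+t$. If $u\ge b$, the
pair $(u,v)$ is not heavy. If $u<b$, then $b<T(u)<a+t$, and the pair is heavy
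exactly when $v>T(u)$. This proves the first claim and shows that
\begin{equation}\label{eq:Hbound}
 0<H(a)\le(b-a)(a+t-b)\le t^2/4.
\end{equation}

Now let $a$ vary in $[t/2,t]$, and write $h(a)$ for the right side of
\eqref{eq:split}. By the first claim, $h(a)$ is the measure of the pairs
$0<u<v<t$ with
\[
 \sum_{k\ge0}\int_{u+kt}^{v+kt}f(a+x)\de x>\frac{1-F(a)}2.
\]
Both sides are continuous in $a$, since translation is continuous in $L^1$.
For each $a$, they are equal only on a null set of pairs, by
Lemma~\ref{lem:chords}. Dominated convergence shows that $h$ is continuous. By
\eqref{eq:Hbound}, the difference $2a(t-a)-h(a)$ is positive at $a=t/2$ and
negative at $a=t$. So it has a zero in between.

If $t/2<a<t$ and $b\le t$, then \eqref{eq:Hbound} gives
$H(a)\le(t-a)t<2a(t-a)$. Hence $a$ is not a solution.
\end{proof}

Fix any solution $a\in(t/2,t)$ of \eqref{eq:split}, and define
\begin{equation}\label{eq:phi}
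 \varphi(x)=\begin{cases}
  \frac12x(t-x),&0\le x\le a,\\[1mm]
  \frac12\{x^2-tx+H(x)\},&x\ge a.
 \end{cases}
\end{equation}
Since $H(a)=2a(t-a)$, both lines give $\varphi(a)=a(t-a)/2>0$. The three cases
in the next proof follow \cite[Lemma~4.1]{ARS}.

\begin{lemma}[The dual inequality and its equality cases]\label{lem:dual}
For $0<x\le y$ and $\sigma\in\{-1,1\}$,
\begin{equation}\label{eq:dual}
 \varphi(x)+\varphi(y)\ge\sigma x(y-t).
\end{equation}
Equality holds if and only if either $\sigma=-1$ and $x=y\le a$, or
$\sigma=1$, $x\ge a$ and $(x,y)\in\Gamma$.
\end{lemma}

\begin{proof}
For all $x,y\ge a$, expansion of \eqref{eq:phi} yields
\begin{equation}\label{eq:identity}
 \varphi(x)+\varphi(y)-\{xy-t\min(x,y)\}
 =\tfrac12\bigl\{H(x)+H(y)-|x-y|(t-|x-y|)\bigr\}.
\end{equation}
By Lemma~\ref{lem:chords}, this is nonnegative and vanishes exactly on
$\Gamma$. Taking $y=b$ gives $\varphi(x)+\varphi(b)\ge x(b-t)$ for $x\ge a$,
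with equality at $x=a$. As $b>t$, we conclude that
\begin{equation}\label{eq:growth}
 \varphi(x)\ge\varphi(a)+(b-t)(x-a)>\varphi(a)\qquad\text{for }x>a.
\end{equation}
Now let $0<x\le y$.
\begin{enumerate}[(i)]
\item \emph{$y\le a$.} Here $y<t$ and
\[
 \varphi(x)+\varphi(y)-x(t-y)=\tfrac12(y-x)\{t-(y-x)\}\ge0,
\]
with equality exactly when $x=y$. This settles $\sigma=-1$. For $\sigma=1$,
the inequality is strict because $x(y-t)<x(t-y)$.

\item \emph{$x\ge a$ and $y>a$.} For $\sigma=1$, apply \eqref{eq:identity}.
For $\sigma=-1$, the bounds $x\ge a>t/2$ and \eqref{eq:growth} give
\[
 x(t-y)\le x(t-x)\le a(t-a)=2\varphi(a)<\varphi(x)+\varphi(y).
\]

\item \emph{$x<a<y$.} The function
$u\mapsto\varphi(u)+\varphi(y)-\sigma u(y-t)$ is concave on $[0,a]$. It is
positive at $0$ by \eqref{eq:growth} and nonnegative at $a$ by case (ii). So
it is positive at $x$.\qedhere
\end{enumerate}
\end{proof}

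\begin{theorem}[Unique maximizers of the supporting functionals]
\label{thm:support}
Assume \eqref{eq:LC}. For $0<t<\omega$, equation \eqref{eq:split} has exactly
one solution in $(t/2,t)$, and $C_t$ is the only maximizer of $L_t$ on $\CC$.
For $t\le0$ the only maximizer is $M$, and for $\omega\le t<\infty$ it is $W$.
\end{theorem}

\begin{proof}
Let $0<t<\omega$, and let $a$ and $\varphi$ be as above. Since $H$ is bounded,
$\varphi f$ is integrable. By \eqref{eq:L} and Lemma~\ref{lem:dual},
\[
 L_t(C)\le\E[\varphi(A)+\varphi(B)]=2\int_0^\omega\varphi(x)f(x)\de x,
 \qquad C\in\CC.
\]
Equality holds if and only if, almost surely,
\begin{equation}\label{eq:contact}
 \bigl(Y=-X,\ A\le a\bigr)\quad\text{or}\quad
 \bigl(S=1,\ \min(A,B)\ge a,\ (A,B)\in\Gamma\bigr).
\end{equation}
The copula $C_{t,a}$ has this property.

Conversely, suppose that \eqref{eq:contact} holds. Then, up to null sets,
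$Y=-X$ on $\{|X|\le a\}$, $\{X>a\}=\{Y>a\}$ and $\{X<-a\}=\{Y<-a\}$. Twice the
restriction of the law of $(X,Y)$ to $(a,\omega)^2$ is therefore a coupling of
$f_0$ concentrated on $\Gamma$. By Lemma~\ref{lem:lift}, it equals $\pi_0$.
The same holds for $(-X,-Y)$, and so $C=C_{t,a}$.

Thus $C_{t,a}$ is the only maximizer, whichever solution $a$ was chosen. Under
this copula $\PP(S=-1)=F(a)$, so the solution is unique.

For $t\le0$, note that $M$ maximizes $\gamma_f$ and is the only maximizer of
$\rho_f$. For $t\ge\omega$, use $\varphi(x)=x(t-x)/2$ on all of $(0,\omega)$.
The computation in case (i) of Lemma~\ref{lem:dual} gives
$L_t(C)\le2\int\varphi f\de x$, with equality exactly when $Y=-X$ almost
surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The region.} The set $\CC$ is convex and compact under uniform
convergence \cite[Section~1.7]{DS}. Convergence of copulas implies weak
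convergence of the laws of $(X,Y)$. The variables averaged in \eqref{eq:defs}
are uniformly integrable over $\CC$, since the marginals are fixed and square
integrable. Hence both coefficients are continuous and affine, and $\Omega_f$
is compact and convex. Replacing $V$ by $1-V$ replaces $Y$ by $-Y$ and changes
the sign of both coefficients. This proves central symmetry and
\eqref{eq:region}. The function $\rhoup$ is concave and upper semicontinuous
on $[-1,1]$, so it is continuous.

\emph{The maximum.} For $t\in\{0,\omega\}$, the identity \eqref{eq:maximum}
and uniqueness hold because only $M$ has $\gamma_f=1$ and only $W$ has
$\gamma_f=-1$. Let $0<t<\omega$. By Proposition~\ref{prop:moments} and
Theorem~\ref{thm:support},
\begin{equation}\label{eq:support}
 \rho_f(C)\le P(t)+\frac{t\mu_1}{\mu_2}\{\gamma_f(C)-G(t)\},\qquad C\in\CC,
\end{equation}
with equality exactly for $C=C_t$. This proves \eqref{eq:maximum} and
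uniqueness. Also $G(t)\in(-1,1)$, because $C_t\notin\{M,W\}$.

\emph{Surjectivity of $G$.} Let $-1<g<1$. Take any supergradient of $\rhoup$
at $g$ and write it as $t\mu_1/\mu_2$ with $t\in\R$. A copula that attains
$(\rhoup(g),g)$ then maximizes $L_t$. It is neither $M$ nor $W$, so
Theorem~\ref{thm:support} forces $0<t<\omega$ and $g=G(t)$.

\emph{Injectivity of $G$.} Suppose that $G(t)=G(t')$ with
$t,t'\in(0,\omega)$. By uniqueness, $C_t=C_{t'}$. Since $\PP(S=-1)=F(a)$, the
two parameters have the same splitting point $a$, and then also the same
measure $\pi_0$. Now $w=0$ on $(-\infty,0)$ and $w=q>0$ on $(0,m/2)$. By
\eqref{eq:pi0}, the point $b$ is thus the $\pi_0$-essential infimum of
$\max(x,y)$, and $y=T(x)$ for $\pi_0$-almost every $(x,y)$ with $x<b$. So the
two parameters have the same $b$, and their half shifts agree almost
everywhere on $(a,b)$. Subtracting the two equations \eqref{eq:split} gives
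\[
 2a(t-t')=(b-a)(t-t').
\]
As $b-a<t<2a$, we obtain $t=t'$.

\emph{Regularity.} By the last two steps, the only supergradient of $\rhoup$
at $g\in(-1,1)$ is $G^{-1}(g)\mu_1/\mu_2$. A concave function with unique
supergradients is continuously differentiable, so $\rhoup'(G(t))=t\mu_1/\mu_2$
with $\rhoup'$ continuous. This derivative is positive, nonincreasing and
injective. Hence $\rhoup$ is strictly increasing and strictly concave.
Finally, $G$ is a decreasing bijection of $[0,\omega]$ onto $[-1,1]$, and
therefore a homeomorphism.
\end{proof}

\subsection{Proofs of the consequences}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:difference}]
We have $0<t_*<\omega$ and $\rho_f-\gamma_f=L_{t_*}/\mu_2$. The general claim
follows from Theorem~\ref{thm:support} and central symmetry. For Laplace
scores, put $t=2$ and $a=a_2$. Example~\ref{ex:laplace} gives
$K_1-K_2/2=a(2-a)$. By \eqref{eq:laplace},
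\[
 P(2)-G(2)=e^{-a}\bigl(a^2+K_1-\tfrac12K_2\bigr)=2ae^{-a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:expansion}]
By Theorem~\ref{thm:main}, $g=G(t)\uparrow1$ means $t\downarrow0$. Since
$a_t<t$ and $f$ is bounded, $m=1+O(t)$ and
$\int_0^{a_t}x^if(x)\de x=O(t^{i+1})$. The unimodal function $f_0$ has total
variation at most $2\sup f$, so its Riemann sums satisfy
$|tp(x)-m|\le2t\sup f$. From
\[
 \frac m2=\int_{Q(s)}^{Q(s)+\ell(s)}p(x)\de x
\]
we get $\ell(s)=t/2+O(t^2)$, uniformly in $s$. Moreover, $w\ge0$ and
$\int w\de s=m/2$ by Lemma~\ref{lem:lift}. Thus \eqref{eq:GP} yields
\[
 1-G(t)=\frac t{4\mu_1}+O(t^2),\qquad 1-P(t)=\frac{t^2}{8\mu_2}+O(t^3).
\]
Eliminating $t$ gives the expansion.
\end{proof}

\end{document}
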